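# WHEN THE SEMIDEFINITE CONSTRAINT CAN BE DROPPED FROM THE WEIGHTED NEAREST LOW-RANK CORRELATION MATRIX PROBLEM

Claude

*Autonomous unpublished manuscript*

Bilinear penalty methods seek a low-rank correlation matrix in the form $UV^T$, which enforces neither symmetry nor positive semidefiniteness. We determine the weights for which both properties hold automatically. The answer depends on the matrix $K$ of reciprocal squared weights. First, all critical points of the penalty model are semidefinite, for all data, if and only if $K$ is conditionally negative. Second, all KKT points of the rank constrained problem are semidefinite, for all data, if and only if $K$ has exactly one positive eigenvalue. Third, Higham's theorem on the rank of the nearest correlation matrix is extended to arbitrary positive entrywise weights, with the best constant for every weight matrix. Finally, we characterize the patterns of missing entries for which the optimal value is unaffected, and show that for general weights a rank-two matrix can fit far better than every correlation matrix of rank below $n/2$.

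**Keywords:** low rank, correlation matrix, penalty method, bilinear factorization, Lorentzian signature.

## 1. Introduction

Low-rank correlation matrices are needed, for example, to calibrate interest rate models. Entrywise weights express how reliable or important each correlation is (Grubišić and Pietersz, 2007; Gao and Sun, 2010). Let $C$ be an $n\times n$ correlation matrix. Let $H$ be symmetric with $H_{ij}>0$ for $i\ne j$, and write $\|M\|_H=\|H\circ M\|_F$. The problem is

$$\min\ f(X)=\tfrac12\|X-C\|_H^2\quad\text{s.t.}\quad X\succeq0,\ \ \operatorname{diag}X=e,\ \ \operatorname{rank}X\le r.\tag{1}$$

Here $e$ is the all-ones vector, and $X\succeq 0$ always includes symmetry. We write $J=ee^T$, and $n_+(M)$ for the number of positive eigenvalues of $M$. Removing the first constraint gives

$$\min_{X\in\mathbb R^{n\times n}} f(X)\quad\text{s.t.}\quad \operatorname{diag}X=e,\ \ \operatorname{rank}X\le r.\tag{2}$$

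Zhang *et al.* (2025) treat (1) without singular value decompositions. Up to a normalization, they minimize

$$f(UV^T)+\frac{\mu_1}{2}\|\operatorname{diag}(UV^T)-e\|_2^2+\mu_2\sum_{i=r+1}^d\big[g_1(\|u_i\|_2)+g_2(\|v_i\|_2)\big],\tag{3}$$

where $\mu_1,\mu_2>0$ and $u_i,v_i$ are the columns of $U,V\in\mathbb R^{n\times d}$. Their model nominally requires $0\preceq UV^T\preceq nI$, but their updates come from the unconstrained optimality condition, and feasibility of the iterates is left as an assumption. A symmetric start preserves $U=V$ when $g_1=g_2$. It need not do so when $g_1\ne g_2$, as in their Schatten-$2/3$ penalty.

This suggests our question: *for which weights is the unenforced constraint satisfied anyway?* Accordingly, (3) is unconstrained throughout. The functions $g_1,g_2$ are nondecreasing, lower semicontinuous, and $C^1$ on $(0,\infty)$.

The closest results concern special weights. Zhang and Wu (2003) study equal weights by Lagrange multipliers. To our knowledge, the observation that the optimal solution is then automatically semidefinite originates there. For product weights $H_{ij}=a_ia_j$, Higham (2002) shows that if a symmetric matrix with unit diagonal has $m$ nonpositive eigenvalues, then its nearest correlation matrix has at least $m$ zero eigenvalues. This implies that (1) and (2) have the same global minimizers for such weights, and we claim no novelty for that case. Another line of work forces the factors to agree by adding a coupling term proportional to $\|U-V\|_F^2$ (Zhu *et al.*, 2018; Hu, 2018; 2026). Model (3) has no such term.

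For $0<\mu\le\infty$, define $K_\mu$ by

$$(K_\mu)_{ij}=\frac1{H_{ij}^{2}}\quad(i\neq j),\qquad (K_\mu)_{ii}=\frac1{H_{ii}^2+\mu}.$$

In particular, $K_\infty$ has zero diagonal. For $n\ge4$ we obtain the following.

(i) For power penalties, all critical points of (3) are semidefinite, for all $C,r,d,\mu_2$, if and only if $K_{\mu_1}$ is negative semidefinite on $e^\perp$. The bound $UV^T\preceq nI$ then holds too (Theorems 2 and 3).

(ii) All KKT points of (2) are semidefinite, for all $C$ and $r$, if and only if $n_+(K_\infty)=1$. In that case (1) and (2) have the same local and global minimizers (Theorems 2, 3 and 5).

(iii) For arbitrary positive weights, Higham's bound becomes $m/n_+(K_\infty)$. The denominator is optimal for every $H$ (Theorem 4).

(iv) A pattern of zero and unit weights preserves the optimal value under all rescalings of the variables exactly when it is a block graph (Theorem 6). For general weights the loss can be unbounded (Theorem 7).

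Sections 2 and 3 prove sufficiency and necessity. Section 4 treats projections and minimizers, and Section 5 applies the criteria to concrete weights.

## 2. Sufficient conditions

### 2.1. A defect inequality

**Definition 1.** A symmetric matrix $K$ is *conditionally negative* if $\zeta^TK\zeta\le0$ for all $\zeta\perp e$. It is *Lorentzian* if $n_+(K)=1$ (cf. Brändén and Huh, 2020).

A conditionally negative $K_\mu$ is Lorentzian, since $e^TK_\mu e>0$. We use two classical facts.

**Lemma 1.**

(a) (Schoenberg, 1938) *If $K$ is conditionally negative, then $(e^{-tK_{ij}})_{ij}\succeq0$ for all $t>0$. A symmetric matrix with zero diagonal is conditionally negative if and only if its entries are the squared distances between points of a Euclidean space.*

(b) (Recht *et al.*, 2010) *The nuclear norm satisfies $\|M\|_*=\min_{M=PQ^T}\frac12(\|P\|_F^2+\|Q\|_F^2)$, with factors of any width.*

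Define the *defect* of a square matrix by

$$\phi(M)=\|M\|_*-\operatorname{tr}M=\min_{M=PQ^T}\tfrac12\|P-Q\|_F^2.\tag{4}$$

It is nonnegative, sublinear and Lipschitz, and it vanishes exactly when $M\succeq0$.

**Lemma 2.**

(a) *If $\Gamma\succeq0$, then $\phi(\Gamma\circ N)\le(\max_i\Gamma_{ii})\,\phi(N)$.*

(b) *If $X^TN\succeq0$ and $NX^T\succeq0$, then $\phi(X+N)=\phi(X)+\phi(N)$.*

*Proof.* (a) Write $\Gamma_{ij}=\langle\gamma_i,\gamma_j\rangle$. Let $p_i,q_i$ be the rows of optimal factors of $N$ in (4). The rows $\gamma_i\otimes p_i$ and $\gamma_i\otimes q_i$ factor $\Gamma\circ N$, at cost $\frac12\sum_i\Gamma_{ii}\|p_i-q_i\|^2$.

(b) Put $\hat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$. The product $\hat X\hat N$ is block diagonal with blocks $XN^T$ and $X^TN$, so it is symmetric and semidefinite. Hence $\hat X$ and $\hat N$ commute, and in a common eigenbasis their eigenvalues never have opposite signs. Their nuclear norms therefore add. The claim follows from $\|\hat M\|_*=2\|M\|_*$. ■

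**Theorem 1.** *Let $K$ be conditionally negative and $\kappa=\min_iK_{ii}$. If square matrices $C,X,N$ satisfy*

$$C=X+K\circ N,\qquad X^TN\succeq0,\qquad NX^T\succeq0,\tag{5}$$

*then $\phi(X)+\kappa\,\phi(N)\le\phi(C)$. Here $C$ need not be symmetric or semidefinite.*

*Proof.* Let $\Gamma_t=(e^{-tK_{ij}})_{ij}\succeq0$. As $t\downarrow0$,

$$tX+N=tC+(J-tK)\circ N=tC+\Gamma_t\circ N+O(t^2).$$

By Lemma 2,

$$t\phi(X)+\phi(N)=\phi(tX+N)\le t\phi(C)+e^{-t\kappa}\phi(N)+O(t^2).$$

Subtract $\phi(N)$, divide by $t$, and let $t\downarrow0$. ■

### 2.2. Critical points of (2) and (3)

A feasible $X$ is a *KKT point* of (2) if $N=-\nabla f(X)+\Lambda$ satisfies $X^TN=NX^T=0$ for some diagonal $\Lambda$. Equivalently, for $K=K_\infty$ and some $N$,

$$C=X+K\circ N,\qquad X^TN=NX^T=0.\tag{6}$$

A *critical point* of (3) is a point at which the limiting subdifferential contains zero.

The next lemma uses a standard Perron scaling (cf. Bapat and Raghavan, 1997, Ch. 4).

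**Lemma 3.** *Let $K=K_\mu$ and $p=n_+(K)$. There is a positive diagonal matrix $D$ such that*

$$\tilde K=D^{-2}KD^{-2}=J+\Gamma_+-\Gamma_-,\qquad \Gamma_\pm\succeq0,\quad\operatorname{rank}\Gamma_+=p-1.$$

*Thus $\tilde K$ is conditionally negative if $K$ is Lorentzian. The substitution*

$$\tilde C=D^{-1}CD^{-1},\qquad\tilde X=D^{-1}XD^{-1},\qquad\tilde N=DND\tag{7}$$

*turns (6) into the same system for $\tilde K$.*

*Proof.* The largest eigenvalue $\lambda$ of $K$ has a positive unit eigenvector $v$. Take $D^2=\operatorname{Diag}(\sqrt\lambda\,v)$ and use the spectral decomposition of $K$. The last assertion follows from $D^{-1}(K\circ N)D^{-1}=\tilde K\circ\tilde N$, $\tilde X^T\tilde N=D^{-1}X^TND$ and $\tilde N\tilde X^T=DNX^TD^{-1}$. ■

**Theorem 2.** *Let $C$ be a correlation matrix, and let $r,d,\mu_2$ be arbitrary.*

(a) *If $K_{\mu_1}$ is conditionally negative, then $0\preceq UV^T\preceq nI$ at every critical point of (3).*

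(b) *If $K_{\mu_1}$ is Lorentzian, the same holds at every critical point whose penalized columns vanish.*

(c) *If $K_\infty$ is Lorentzian, every KKT point of (2) is a correlation matrix.*

*Proof.* (a) Put $X=UV^T$ and $K=K_{\mu_1}$. The smooth part of (3) equals $\frac12\sum_{i,j}(X-C)_{ij}^2/K_{ij}$. Its negative gradient $N$ with respect to $X$ therefore satisfies $C=X+K\circ N$.

Only indices with $u_i\ne0$ and $v_i\ne0$ contribute to $X$. For these, criticality gives

$$Nv_i=\alpha_iu_i,\qquad N^Tu_i=\beta_iv_i.$$

Here $\alpha_i=\beta_i=0$ for $i\le r$, and $\alpha_i,\beta_i\ge0$ otherwise because $g_1',g_2'\ge0$. Summing over these indices,

$$NX^T=\sum\alpha_iu_iu_i^T\succeq0,\qquad X^TN=\sum\beta_iv_iv_i^T\succeq0.$$

Theorem 1 applies with $\phi(C)=0$ and $\kappa>0$, so $X,N\succeq0$. Then $X_{ii}=1-K_{ii}N_{ii}\le1$. Hence $\operatorname{tr}X\le n$ and $X\preceq nI$.

(b) Now (6) holds with $K=K_{\mu_1}$. After the substitution (7), Theorem 1 again gives $X,N\succeq0$, and we conclude as before.

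(c) The same substitution, now with $\kappa=0$, gives $X\succeq0$. ■

The substitution (7) preserves (6) but not (5). This is why the two problems have different criteria.

## 3. Necessity of the conditions

The counterexamples must have exactly the prescribed weights and a unit diagonal. We construct them near $J$. In this section $n\ge4$, $K=K_\mu$, and $B(y)=K\circ yy^T$.

**Lemma 4.**

(a) *If $1\le q\le\min\{n_+(K),n-2\}$, there are a $q$-dimensional subspace $\mathcal Z\subset e^\perp$ and a unit vector $y\in\mathcal Z$ such that $B(y)$ is positive definite on $\mathcal Z$.*

(b) *If $K$ is not conditionally negative, there are orthonormal $y,z\perp e$ with $z^TB(y)z>0$.*

*Proof.* Call $\xi\in\mathbb R^n$ *admissible* if it has no zero entry and $\sum_i1/\xi_i=0$. For such $\xi$, let $y=c\,(1/\xi_i)_i$ be normalized. Then $y\perp e$, the map $\zeta\mapsto z=\xi\circ\zeta$ sends $\xi^\perp$ onto $e^\perp$, and

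$$z^TB(y)z=c^2\zeta^TK\zeta,\qquad y^Tz=c\,e^T\zeta.\tag{8}$$

Every $\xi^0$ with $\xi^0_1=\xi^0_2=0$ is a limit of admissible vectors. Indeed, first perturb entries $3,\dots,n$ to be nonzero. Then set $\xi_1=\varepsilon$ and $1/\xi_2=-1/\varepsilon-\sum_{i\ge3}1/\xi_i$, and let $\varepsilon\to0$.

(a) If a quadratic form is positive definite on some $q$-dimensional subspace, then every vector $x$ on which it is positive lies in such a subspace. To see this, intersect the given subspace with the orthogonal complement of $x$ for the form.

Apply this to $K$ and the sum $e_1+e_2$ of the first two coordinate vectors, obtaining a subspace $\mathcal P$. Since $\dim(\mathcal P+\mathbb Re_1)\le n-1$, some $\xi^0\ne0$ is orthogonal to $\mathcal P$, $e_1$ and $e_2$. For admissible $\xi$ near $\xi^0$, the hyperplane $\xi^\perp$ still contains a $q$-dimensional subspace on which $K$ is positive definite. By (8), $e^\perp$ contains such a subspace for $B(y)$. It can be chosen to contain $y$, because $y^TB(y)y=\sum K_{ij}y_i^2y_j^2>0$.

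(b) Choose $\zeta^0\perp e$ with $(\zeta^0)^TK\zeta^0>0$, and choose $\xi^0\neq0$ orthogonal to $e_1,e_2,\zeta^0$. Note that $\xi^0$ and $e$ are independent. For admissible $\xi$ near $\xi^0$, the projection $\zeta$ of $\zeta^0$ onto $\{e,\xi\}^\perp$ therefore still satisfies $\zeta^TK\zeta>0$. Apply (8) and normalize $z$. ■

**Lemma 5.** *Let $y\perp e$ be a unit vector, and let $A$ be symmetric with $Ay=\theta y$. For small $\tau>0$ there are unit vectors $y_\tau$ and symmetric matrices $X_\tau$ such that*

$$X_\tau y_\tau=\tau\theta y_\tau,\qquad\operatorname{diag}\big(X_\tau+\tau B(y_\tau)\big)=e.$$

*Moreover, fix $s\in\mathbb R$ and let $\tau\downarrow0$. One eigenvalue of $X_\tau/\tau+sB(y_\tau)$ tends to $+\infty$, and the others tend to those of the compression of $A+sB(y)$ to $e^\perp$.*

*Proof.* For $(c,\tau)$ near $(0,0)$, put

$$y(c)=\frac{y+ce}{\|y+ce\|},\qquad P(c)=I-y(c)y(c)^T,$$

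$$A(c)=P(c)AP(c)+\theta y(c)y(c)^T,\qquad w_i=\sqrt{1-\tau A(c)_{ii}-\tau K_{ii}y(c)_i^2}.$$

At $\tau=0$ we have $w^T(y+ce)=nc$. The implicit function theorem gives $c=c(\tau)\to0$ with $w\perp y(c)$. Then $y_\tau=y(c)$ and $X_\tau=ww^T+\tau A(c)$ satisfy both identities.

Finally, $X_\tau/\tau+sB(y_\tau)=ww^T/\tau+Q_\tau$, where $w\to e$ and $Q_\tau\to A+sB(y)$. In an orthonormal basis beginning with $w/\|w\|$, the first diagonal entry tends to $+\infty$ and all other entries stay bounded. Taking the Schur complement of that entry proves the last claim. ■

**Theorem 3.** *Let $n\ge4$, $r=n-1$, $d=n$, and $g_k(t)=c_kt^{\gamma_k}$ with $c_k,\gamma_k>0$. Suppose the hypothesis of part (a), (b) or (c) of Theorem 2 fails. Then, for some positive definite correlation matrix $C$ and some $\mu_2>0$, there is a point of the kind considered in that part whose matrix $X$ is symmetric with a negative eigenvalue.*

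*In case (c), $X$ can be chosen to be a strict local minimizer of (2) among symmetric matrices.*

*Proof.* In each case we choose $A$, apply Lemma 5 with small $\tau$, and set

$$X=X_\tau,\qquad N=\tau y_\tau y_\tau^T,\qquad C=X+K\circ N.$$

The matrix $C$ has unit diagonal. It is positive definite provided that $A+B(y)$ is positive definite on $e^\perp$.

*Cases (b) and (c).* Lemma 4(a) with $q=2$ gives orthonormal $y,z\perp e$ such that $B(y)$ is positive definite on their span. Let

$$A=-\varepsilon zz^T+T\,P,$$

where $P$ is the orthogonal projector onto $\{e,y,z\}^\perp$. For small $\varepsilon>0$ and all sufficiently large $T$, the matrix $A+B(y)$ is positive definite on $e^\perp$. We have $Xy_\tau=0$, and the eigenvalues of $X/\tau$ tend to

$$+\infty,\ T,\dots,T,\ 0,\ -\varepsilon.$$

So $X$ is indefinite, has rank $n-1$, and satisfies (6). In case (c) it has unit diagonal and is a KKT point. In case (b), factor $X$ using $n-1$ pairs of columns orthogonal to $y_\tau$, and append zero columns. The smooth part of (3) has zero gradient there and the penalty is minimal, so this is a critical point.

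For local minimality in case (c), let $X+E$ be symmetric, feasible and close to $X$. Then $E$ has zero diagonal. Since $X+E$ is singular, a Schur complement gives

$$y_\tau^TEy_\tau=(Ey_\tau)^TX^{\dagger}(Ey_\tau)+O(\|E\|_F^3).$$

For small $\tau$ we have $\tau X^\dagger\preceq(2/T)I$. With $h=\min_{i\ne j}H_{ij}$,

$$f(X+E)-f(X)=-\tau y_\tau^TEy_\tau+\tfrac12\|E\|_H^2\ge\Big(\frac{h^2}2-\frac2T\Big)\|E\|_F^2-O(\|E\|_F^3).$$

It suffices to have chosen $T>4/h^2$.

*Case (a).* Take $y,z$ from Lemma 4(b). Define $A$ by the same formula, with $P$ now projecting onto $\{e,z\}^\perp$. Again $A+B(y)$ is positive definite on $e^\perp$ for small $\varepsilon$ and large $T$, and $X$ has a negative eigenvalue. This time $Xy_\tau=\tau Ty_\tau$.

Factor $X-\tau Ty_\tau y_\tau^T$ using $n-1$ pairs of columns orthogonal to $y_\tau$. The gradient in these columns is zero. Append $u_n=ay_\tau$ and $v_n=by_\tau$, where $a,b>0$ solve

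$$ab=\tau T,\qquad ag_1'(a)=bg_2'(b).$$

Such $a,b$ exist for power functions. The remaining criticality equations are $\tau b=\mu_2g_1'(a)$ and $\tau a=\mu_2g_2'(b)$. Both hold for $\mu_2=\tau b/g_1'(a)$. ■

**Remark 1.** Failure is not confined to large ranks. Suppose a $k\times k$ principal submatrix of $K_\infty$, with $4\le k<n$, has two positive eigenvalues. Construct $X,C,N$ on those indices. Extend $X$ and $C$ by a direct sum with the same correlation matrix, and extend $N$ by zero. This gives indefinite KKT points of every rank from $k$ to $n-1$.

## 4. Projections and minimizers

### 4.1. Rank of the nearest correlation matrix

For $X$ with unit diagonal, let $\Pi(X)$ be the correlation matrix nearest to $X$ in $\|\cdot\|_H$, with no rank constraint.

**Theorem 4.** *Let $p=n_+(K_\infty)$. If $S$ is symmetric with unit diagonal and has $m$ nonpositive eigenvalues, then*

$$\dim\ker\Pi(S)\ge m/p.$$

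*For every $H$ with $n\ge4$, some such $S$ has $p$ negative eigenvalues and $\dim\ker\Pi(S)=1$. In particular, Higham's bound $\dim\ker\Pi(S)\ge m$ holds for all $S$ if and only if $K_\infty$ is Lorentzian.*

*Proof.* The identity matrix is a Slater point. Hence a correlation matrix $Y$ equals $\Pi(S)$ if and only if

$$Y=S+K_\infty\circ Z,\qquad Z\succeq0,\qquad YZ=0\tag{9}$$

for some $Z$. Scale $Y$ and $S$ like $X$ in (7), and $Z$ like $N$. This preserves their inertias. Lemma 3 and the Schur product theorem give

$$\tilde Y-\tilde Z=\tilde S+\Gamma_+\circ\tilde Z-\Gamma_-\circ\tilde Z\preceq\tilde S+\Gamma_+\circ\tilde Z.$$

Let $\nu=\dim\ker Y$. Then $\operatorname{rank}Z\le\nu$, so $\operatorname{rank}(\Gamma_+\circ\tilde Z)\le(p-1)\nu$. Since $\tilde Y\tilde Z=0$,

$$n-\nu=n_+(\tilde Y-\tilde Z)\le n-m+(p-1)\nu.$$

This is $m\le p\nu$.

For sharpness, note that a $3\times3$ principal submatrix of $K_\infty$ has zero trace and positive determinant. It thus has two negative eigenvalues, so $p\le n-2$ by interlacing. Apply Lemma 4(a) with $q=p$. Let $A$ be $\varepsilon$ times the projector onto $\{e,y\}^\perp$, with $\varepsilon>0$ so small that $A-B(y)$ is negative definite on $\mathcal Z$.

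By Lemma 5, for small $\tau$ the matrix $Y=X_\tau$ is a correlation matrix with kernel $\mathbb Ry_\tau$, and $S=Y-\tau B(y_\tau)$ has at least $p$ negative eigenvalues. Condition (9) holds with $Z=\tau y_\tau y_\tau^T$, so $Y=\Pi(S)$. By the first part, $S$ has exactly $p$ negative eigenvalues. ■

### 4.2. Equivalence between (1) and (2)

The next result needs no constraint qualification.

**Theorem 5.** *Let $K_\infty$ be Lorentzian. Every square $X$ with unit diagonal satisfies $\operatorname{rank}\Pi(X)\le\operatorname{rank}X$ and, for all correlation matrices $C$,*

$$\|\Pi(X)-C\|_H^2+\|X-\Pi(X)\|_H^2\le\|X-C\|_H^2.\tag{10}$$

*Problems (1) and (2) have the same global minimizers and the same local minimizers.*

*Proof.* Let $S=(X+X^T)/2$. Symmetric and skew-symmetric matrices are orthogonal for $\|\cdot\|_H$, so $\Pi(X)=\Pi(S)$. The quadratic form of $S$ vanishes on $\ker X$. Hence Theorem 4 gives

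$$\operatorname{rank}\Pi(X)\le n_+(S)\le\operatorname{rank}X.$$

Inequality (10) is the usual inequality for projection onto a convex set. The global minimizers therefore coincide. Since $\Pi$ is continuous and fixes correlation matrices, every local minimizer of (1) is also one of (2).

It remains to show that a local minimizer $X_0$ of (2) is semidefinite. Apply (7) and drop the tildes. Now $K$ is conditionally negative with zero diagonal, $C\succeq0$, the objective is $f=\frac12\sum_{i\ne j}(X-C)_{ij}^2/K_{ij}$, and the diagonal constraint is $\operatorname{diag}X=\operatorname{diag}C$.

Choose a closed ball about $X_0$ on which $X_0$ is optimal. Let $X_\varepsilon$ minimize

$$\frac12\sum_{i,j}\frac{(X-C)_{ij}^2}{K_{ij}+\varepsilon}+\frac12\|X-X_0\|_F^2$$

over the matrices of rank at most $r$ in that ball. The minimum is at most $f(X_0)$. Thus any cluster point $\bar X$ as $\varepsilon\downarrow0$ is feasible and satisfies $f(\bar X)+\frac12\|\bar X-X_0\|_F^2\le f(X_0)$. It follows that $X_\varepsilon\to X_0$.

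For small $\varepsilon$, differentiate along the curves $(I+tG)X_\varepsilon$ and $X_\varepsilon(I+tG)$ with $G$ arbitrary. The negative gradient $N_\varepsilon$ of the penalized objective then satisfies $N_\varepsilon X_\varepsilon^T=X_\varepsilon^TN_\varepsilon=0$. Moreover,

$$X_\varepsilon+(K+\varepsilon J)\circ N_\varepsilon=C-(K+\varepsilon J)\circ(X_\varepsilon-X_0)\longrightarrow C.$$

The matrix $K+\varepsilon J$ is conditionally negative. Theorem 1 yields $\phi(X_\varepsilon)\to0$, so $X_0\succeq0$. ■

## 5. Applications

### 5.1. Positive weights

By Lemmas 1(a) and 3, the criteria have a geometric form. The matrix $K_\infty$ is conditionally negative exactly when $H_{ij}=1/\|x_i-x_j\|$ for points $x_i$ in a Euclidean space. It is Lorentzian exactly when

$$H_{ij}=\frac{a_ia_j}{\|x_i-x_j\|}\qquad(i\ne j)$$

for such points and some $a_i>0$. Ptolemy's inequality then gives the necessary condition

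$$\frac1{H_{ij}H_{kl}}\le\frac1{H_{ik}H_{jl}}+\frac1{H_{il}H_{jk}}\qquad(i,j,k,l\text{ distinct}).\tag{11}$$

**Equal weights.** For $H=J$, as in the experiments of Zhang *et al.* (2025), the matrix $K_\mu=J-\frac{\mu}{1+\mu}I$ is conditionally negative. Every critical point of (3) thus satisfies their unenforced constraint, whatever the penalty parameters and the pair $g_1,g_2$.

**Power decay.** Let $H_{ij}=|i-j|^{-\alpha}$ with $\alpha>0$ and $n\ge4$. Then $K_\infty$ is Lorentzian if and only if $\alpha\le1$. For $\alpha\le1$ the distances $|i-j|^\alpha$ are Euclidean (Schoenberg, 1938). For $\alpha>1$, condition (11) fails on four consecutive indices because $4^\alpha>1+3^\alpha$.

**Exponential decay.** Let $H_{ij}=a_ia_je^{-\beta\rho_{ij}}$, where $\beta>0$ and $\rho$ is the distance in a tree with edge lengths. Then $K_\infty$ is Lorentzian.

To prove this, root the tree and let $m_{ij}$ be the depth of the last common ancestor of $i$ and $j$. Since $\rho_{ij}=m_{ii}+m_{jj}-2m_{ij}$, the matrix $(e^{2\beta\rho_{ij}})$ is diagonally congruent to

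$$(e^{-4\beta m_{ij}})=J-\int_0^\infty4\beta e^{-4\beta s}\,\big(\mathbf 1[m_{ij}>s]\big)_{ij}\,ds.$$

Each indicator matrix is a direct sum of all-ones and zero blocks, hence semidefinite. So there is at most one positive eigenvalue. Removing the positive diagonal and rescaling by the $a_i$ cannot create another.

The two criteria do differ. For $H_{ij}=2^{-|i-j|}$ and $n\ge 4$, the numbers $1/H_{ij}$ violate the triangle inequality, so no $K_\mu\succeq K_\infty$ is conditionally negative. Model (3) can then have indefinite critical points, although (2) never has an indefinite KKT point.

### 5.2. Missing entries and optimal values

We now allow zero weights. Call $H$ *lossless* if (1) and (2) have the same infimum for all $C$ and $r$. Rescaling the variables, as happens when a covariance matrix is fitted, replaces $H_{ij}$ by $a_ia_jH_{ij}$.

A *block graph* is a graph whose blocks are cliques. Equivalently, it has no induced cycle of length at least four and no induced diamond, that is, a four-clique minus an edge (Bandelt and Mulder, 1986).

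**Theorem 6.**

(a) *Let $H$ be the adjacency matrix of a graph. Then $(a_ia_jH_{ij})$ is lossless for all positive $a_1,\dots,a_n$ if and only if the graph is a block graph.*

(b) *Let $H_{ij}>0$ for $i\ne j$. Then $(a_ia_jH_{ij}^s)$ is lossless for all positive $a_1,\dots,a_n,s$ if and only if, for any four distinct indices, the smallest of $H_{ij}H_{kl}$, $H_{ik}H_{jl}$, $H_{il}H_{jk}$ occurs at least twice.*

*Proof. Sufficiency.* In (a), replace each block by a star with arms of length $1/2$, and join the components into a tree by edges of length $2$. The tree distance $\rho_{ij}$ is $1$ for adjacent vertices and at least $2$ for other pairs.

The weights $a_ia_j\eta^{\rho_{ij}-1}$, $0<\eta<1$, meet the Lorentzian criterion by Section 5.1. As $\eta\downarrow0$ they tend to the given weights. For any $X$ feasible in (2), Theorem 5 supplies $Y_\eta$ feasible in (1) that is at least as good for the perturbed weights. By compactness, a cluster point of $Y_\eta$ is at least as good as $X$ for the given weights.

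In (b), for large $c$ the numbers $\rho_{ij}=c-\log H_{ij}$ form a metric. In every quadruple, the largest of the three sums $\rho_{ij}+\rho_{kl}$ occurs at least twice. Such a metric is a tree metric (Buneman, 1974), so Section 5.1 and Theorem 5 apply.

*Necessity.* Consider

$$X=\begin{pmatrix}1&-2&1&\frac12\\0&1&0&\frac12\\1&0&1&\frac32\\ \frac12&\frac12&\frac12&1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&1&\frac12\\0&1&0&\frac12\\1&0&1&\frac12\\ \frac12&\frac12&\frac12&1\end{pmatrix}.$$

The matrix $C$ is the Gram matrix of $e_1,e_2,e_1,(\frac12,\frac12,\frac1{\sqrt2})$. The matrix $X$ has rank two and agrees with $C$, in both orders, on the edges of the cycle $1,3,2,4$. No correlation matrix of rank at most two does so. Its Gram vectors would satisfy $x_3=x_1\perp x_2$, forcing $\|x_4\|^2=\frac12$.

Repeating index $4$ extends the example to any longer cycle, since a correlation of $1$ identifies Gram vectors. Indices outside the cycle can be copies of index $1$.

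Suppose now that the weights on a cycle of length at least four stay at least $1$, while all other off-diagonal weights tend to zero. For $r=2$, the value of (2) tends to zero. By compactness, the value of (1) stays bounded away from zero. The weights are therefore eventually not lossless. This situation can be reached whenever the stated conditions fail:

- For an induced cycle, take $a_i=1$ on the cycle and $a_i\to0$ elsewhere.
- For an induced diamond on $1,2,3,4$ with missing edge $34$, take $a_1=a_2=\eta$, $a_3=a_4=1/\eta$, and $a_i=\eta^2$ elsewhere. Let $\eta\downarrow0$.
- In (b), let $H_{12}H_{34}$ be the strictly smallest product. Rescale the four indices so that opposite pairs have equal weights, with $H_{12}=H_{34}<1$ and the other four weights at least $1$. Make all remaining weights smaller than $1$, and let $s\to\infty$. ■

Allowing a much larger rank in (1) does not repair the loss.

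**Theorem 7.** *Let $n=2k\ge6$ and $\varepsilon>0$. There are positive weights $H$, a correlation matrix $C$, and a matrix $X$ with unit diagonal and rank at most two such that*

$$\|X-C\|_H<\varepsilon\|Y-C\|_H$$

*for every correlation matrix $Y$ of rank less than $n/2$.*

*Proof.* Use indices $a=(i,\sigma_a)$ with $1\le i\le k$ and $\sigma_a=\pm1$, and put $t_a=i/k$. Define

$$C_{ab}=1-|t_a-t_b|,\qquad X_{ab}=1+\sigma_b(t_a-t_b).$$

The matrix $C$ is the Gram matrix of the indicator functions of the intervals $[t_a,t_a+1]$, so it is a correlation matrix of rank $k$. The matrix $X$ has unit diagonal, and its columns lie in the span of $e$ and $(t_a)_a$.

Give weight $1$ to the pairs $\{(i,-1),(j,+1)\}$ with $i\le j$, and weight $\eta$ to all others. On the former, $X$ and $C$ agree in both orders. Hence $\|X-C\|_H=O(\eta)$.

A correlation matrix that agrees with $C$ on these pairs must equal $C$. The pairs with $i=j$ identify the two Gram vectors indexed by $i$, and those with $i<j$ then fix all inner products. By compactness, $\|Y-C\|_H$ has a positive lower bound, independent of $\eta$, over correlation matrices of rank below $k$. Take $\eta$ small. ■

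## 6. Conclusion

One eigenvalue computation on the weights decides whether all stationary points of the bilinear formulation are semidefinite for all data. The exact condition is conditional negativity of $K_{\mu_1}$ for the penalty model, and Lorentzian signature of $K_\infty$ for the rank constrained problem. The number of positive eigenvalues of $K_\infty$ is also the sharp constant in the weighted form of Higham's theorem.

Two questions are not settled here. The first is the exact criterion for one fixed small rank $r$. The second is to decide whether a single non-Lorentzian weight matrix is lossless: Theorem 3 produces indefinite stationary points for it, but does not show that the two optimal values differ.
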